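# Maintaining Bounds and Range Consistency of the Global Cardinality Constraint in Polylogarithmic Time per Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest known bounds consistency propagators for the global cardinality constraint (*gcc*) spend linear time on every call, however little has changed. We give a deterministic propagator that, after near-linear preprocessing, spends $O(\log^4 d)$ worst-case time on each change it receives and on each variable it narrows, where $d$ is the number of values. Domains may shrink or grow, and the lower and upper cardinalities of a value may change by any amount. The same algorithm maintains range consistency in $O(\log^4 d)$ time per value removed or restored. We also prune the bounds of cardinality variables at this cost, provided that moving a lower cardinality by $\Delta$ counts as $\Delta$ changes. For $n$ variables, the proviso adds at most $n$ changes down a search branch. Removing it would give a near-quadratic algorithm for Boolean matrix multiplication.

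## 1 Introduction

A constraint solver calls each of its propagators many times during a backtracking search. Consecutive calls often differ in a single bound, and many of them prune little or nothing. Ideally, the cost of a call would depend on what has changed and hardly at all on the size of the constraint.

We study this question for the global cardinality constraint (*gcc*), which limits from below and from above how many of $n$ variables may take each of $d$ values. Régin [17] showed how to make a *gcc* domain consistent using flows. Quimper, van Beek, López-Ortiz, Golynski, and Sadjad [16] achieved bounds consistency in time $O(t+n)$, where $t$ is the time to sort the bounds, matching the results for *alldifferent* [9, 10]. Katriel and Thiel [8] gave an $O(t+n+d)$ algorithm that also prunes the cardinalities when these are variables. A range consistency algorithm appears in [15].

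Each of these algorithms needs at least linear time per call. A branch of the search tree can contain order $nd$ calls, so bounds consistency costs $O(n^2d)$ down a branch even if sorting is linear. The decomposition of Bessiere *et al.* [1] offers the alternative bound $O(nd^2)$. The closest dynamic result is that of Brodal *et al.* [2], who build on Dekel and Sahni [4] to maintain the matched vertices of a convex bipartite graph in $O(\log^2|V|)$ amortized time per update. Their structure can test whether a given value has a support, but it does not find the bounds that have lost theirs, and its vertices have unit capacity.

We present a propagator for the *gcc* that handles a modification in $O(\log^4 d)$ time and restores bounds consistency in $O(1+k\log^4 d)$ time, where $k$ is the number of variables narrowed (Theorem 2). These bounds are deterministic and worst-case, hold after near-linear preprocessing, and allow backtracking and arbitrary changes to the cardinalities. They also hold for range consistency, with $k$ the number of values removed. Since any propagator must write its $k$ results, the time is optimal up to the polylogarithmic factor. With fixed cardinalities, the cost of a branch falls to $O(nd\log^4 d)$.

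We then extend the propagator to cardinality variables, obtaining all the pruning of [8] (Theorem 3). Here a lower cardinality is charged for each unit that it moves, and we give evidence that some such charge is needed (Theorem 4).

Three difficulties arise that are absent from *alldifferent*. Lower cardinalities cause pruning through sets of values that are not intervals. One change to a cardinality can reroute many units of flow. Finally, a cardinality variable can be pruned by a set that is not tight. We deal with the first two by maintaining a set of minimum weight, with no flow or matching, and with the third by extending the same data structure.

## 2 Background

A *gcc* has variables $x_1,\ldots,x_n$, values $D=[1,d]$, and integer *cardinalities* $0\le l_v\le u_v\le n$ for $v\in D$. The *range* of $x$ is the interval $rng(x)=[\min(dom(x)),\max(dom(x))]$. A *solution* gives each variable a value in its range so that each value $v$ is used between $l_v$ and $u_v$ times. The *gcc* is *satisfiable* if it has a solution.

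**Support** A value $v\in rng(x)$ is *supported* for $x$ if some solution assigns $v$ to $x$.

**Local Consistency** The *gcc* is *bounds consistent* if both ends of every range are supported, and *range consistent* if every value of every domain is supported.

To treat both notions at once, we keep a nonempty set $W(x)$ of *stored values* for each variable. It consists of the ends of the range for bounds consistency, and of the whole domain for range consistency. In either case $rng(x)=[\min W(x),\max W(x)]$. Let $m=\sum_x|W(x)|$, so that $m\le 2n$ for bounds consistency.

**Modification** A modification inserts or deletes one stored value, or replaces one pair $[l_v,u_v]$ by any other.

Replacing the two ends of a range takes at most four modifications, and backtracking is done by inverse modifications. For bounds consistency we regard domains as intervals. If the solver moves a bound further because of a hole, this counts as a new change.

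*Example 1.* Let $D=[1,4]$, $l=(1,0,1,0)$, and $u_v=2$ for all $v$. The domains $x_1\in[1,3]$, $x_2\in[1,4]$, $x_3\in[2,3]$ are range consistent. Once the search sets $x_3=2$, bounds consistency narrows $x_2$ to $[1,3]$. Range consistency also removes 2 from the domains of $x_1$ and $x_2$.

We write $(i,j]$ for $[i+1,j]$, and $w(T)$ for $\sum_{v\in T}w_v$. The *runs* of a set $T\subseteq D$ are its maximal intervals. By adding unused values with $l_v=u_v=0$, we may assume that $d+1=2^h$ with $h\ge2$. Operations on integers of $O(\log(n+d))$ bits take constant time.

We use two standard structures [14]. A *range tree* holds weighted points of $D\times D$, with equal points sharing a list. It inserts or deletes a point, sums the weights in a rectangle, or reports one point of a rectangle in $O(h^2)$ time. A *segment tree* supports additions, sums, and minima over intervals of an array in $O(h)$ time. In the same time it can update a family of intervals, or find the nearest value on either side of a given one that lies outside their union.

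## 3 Local Consistency of the *gcc*

Following [16], we split the *gcc* into an upper bound constraint (*ubc*), which imposes only the $u_v$, and a lower bound constraint (*lbc*), which imposes only the $l_v$. We first put the known conditions for these constraints in a common form. We then show that consistency can be read from the minima of two set functions.

### 3.1 Slacks of the *ubc* and the *lbc*

Let $C(T)$ be the number of variables whose range is contained in $T$. This function is supermodular: $C(T\cup T')+C(T\cap T')\ge C(T)+C(T')$. Since ranges are intervals, it is also additive over the runs of $T$.

**Slack** Let $\kappa_u=0$ and $\kappa_l=n-l(D)$. For $c\in\{l,u\}$, the slack of $T$ is
$$s_c(T)=\kappa_c+c(T)-C(T).$$

**Tight set** A set is tight if one of its two slacks is zero.

Both slacks are submodular, and $s_u(\emptyset)=s_l(D)=0$. We will use repeatedly that the zeros of a nonnegative submodular function are closed under union.

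**Lemma 1.** *A* gcc *is satisfiable if and only if no slack is negative.*

*Proof.* Lemmas 1 and 2 of [16], both consequences of Hall's theorem [5], state the following. The *ubc* is satisfiable iff $C(T)\le u(T)$ for all $T$. The *lbc* is satisfiable iff every set $S$ meets at least $l(S)$ ranges. With $T=D\setminus S$, the second condition reads $s_l(T)\ge0$.

The two constraints are combined by an exchange argument (cf. [11] and [16, Theorem 3]). Choose a solution of each so that they agree on as many variables as possible. Suppose the *ubc* solution uses some $v$ fewer than $l_v$ times. Then some variable takes $v$ only in the *lbc* solution. Moving it to $v$ in the *ubc* solution respects $u_v$ and increases the agreement, a contradiction. So the *ubc* solution satisfies the *gcc*. □

For a variable $x$, let $s_c^x$ be the slack computed with $x$ left out of $C$ and with $\kappa_c$ unchanged. Thus $s^x_c(T)=s_c(T)+1$ if $rng(x)\subseteq T$, and $s^x_c(T)=s_c(T)$ otherwise.

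**Lemma 2.** *Let the* gcc *be satisfiable. Let $Z_x$ be the largest zero of $s_l^x$ if this function has a zero, and the largest zero of $s_u^x$ otherwise. For $v\in rng(x)$ the following are equivalent: (i) $v$ is unsupported for $x$; (ii) $v$ lies in a tight set that does not contain $rng(x)$; (iii) $v\in Z_x$.*

*Proof.* After $x$ is fixed to $v$, the slack of $T$ is $s_c^x(T)-1$ if $v\in T$ and $s_c^x(T)$ otherwise. By Lemma 1, (i) holds iff $v$ lies in a zero of $s_l^x$ or $s_u^x$, which is (ii).

It remains to show that if $T$ is the largest zero of $s_l^x$ and $T'$ is a zero of $s_u^x$, then $T'\subseteq T$. Supermodularity and $l\le u$ give
$$s_l^x(T\cup T')+s_u^x(T\cap T')\le s_l^x(T)+s_u^x(T')=0.$$
Both terms on the left are nonnegative, so $T\cup T'$ is a zero of $s_l^x$ and equals $T$. □

### 3.2 Consistency as a Minimization Problem

There may be many tight sets that cause no pruning, and we cannot afford to inspect them. We therefore perturb the slack in favor of the sets that do.

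**Penalty** The penalty $pen(T)$ is the number of pairs $(x,v)$ with $v\in W(x)\cap T$ and $rng(x)\not\subseteq T$.

Let $N=nd+1$, so that $0\le pen(T)<N$. Define
$$f_c(T)=N\,s_c(T)-pen(T),$$
and let $f^*$ be the minimum of $f_c(T)$ over $c\in\{l,u\}$ and $T\subseteq D$.

**Lemma 3.** *The* gcc *is unsatisfiable if and only if $f^*\le-N$. All stored values are supported if and only if $f^*=0$. In the remaining case a minimizing set has positive penalty, and every pair counted by that penalty is unsupported.*

*Proof.* A negative slack gives $f^*\le-N$. Suppose no slack is negative. Then $f_c(T)>0$ whenever $s_c(T)>0$, while $f_u(\emptyset)=0$. Hence $-f^*$ is the largest penalty of a tight set, which is less than $N$. By Lemma 2, the pairs counted by tight sets are exactly the unsupported stored values. □

*Example 2.* In Example 1 with $x_3=2$, the set $T=\{2,4\}$ has $s_l(T)=0$. For bounds consistency its penalty is 1, due to the pair $(x_2,4)$. No tight interval accounts for this pruning.

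The perturbation does not change the form of the function. Give each value the weight $w_v=Nc_v-|\{x: v\in W(x)\}|$, and each range $rng(x)$ the positive *mass* $N-|W(x)|$. If $\mu(T)$ is the total mass of the ranges contained in $T$, then
$$f_c(T)=N\kappa_c+w(T)-\mu(T). \tag{1}$$

## 4 Maintaining a Set of Minimum Weight

In this section $w$ is any integer vector and $\mu$ is defined by any family of intervals with nonnegative integer masses. All numbers are polynomially bounded in $n+d$. An *update* changes one weight by any amount, or inserts or deletes one interval. We minimize first over intervals and then over all sets.

### 4.1 Intervals

Call the integers $0,\ldots,d$ *cuts*, and make them the leaves of a perfect binary tree. We identify a node with its set of cuts $P=[p,q]$ and put $D_P=(p,q]$. An internal node has a left child $P^-$, a right child $P^+$, and a *middle value* $v_P=\min P^+$.

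Each value is the middle value of exactly one node, and $v_P\in D_Q$ iff $Q$ is $P$ or an ancestor of $P$. A nonempty interval $(i,j]$ *belongs* to the unique node $P$ with $i\in P^-$ and $j\in P^+$. It then contains $v_P$ and lies in $D_P$.

For a weight vector $z$, define a matrix on all pairs of cuts by
$$M(i,j)=z([1,j])-z([1,i])-\mu((i,j]),$$
where $(i,j]$ is empty if $i\ge j$. For a nonempty interval $I=(i,j]$, the entry is $z(I)-\mu(I)$. A range tree and a segment tree give any entry in $O(h^2)$ time.

For $i\le i'$, the difference $\mu((i,j])-\mu((i',j])$ is the mass of the intervals $[a,b]$ with $i<a\le i'$ and $b\le j$. It is nondecreasing in $j$, so $M$ satisfies the Monge-type inequality
$$M(i,j')+M(i',j)\le M(i,j)+M(i',j')\qquad(i\le i',\ j\le j'). \tag{2}$$

Write $M(P,j)=\min_{i\in P}M(i,j)$ and $M(i,P)=\min_{j\in P}M(i,j)$. By (2),
$$M(P^-,j)-M(P^+,j)=\min_{i\in P^-}\max_{i'\in P^+}\bigl(M(i,j)-M(i',j)\bigr) \tag{3}$$
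is nonincreasing in $j$. Since (2) is symmetric in rows and columns, $M(i,P^-)-M(i,P^+)$ is nonincreasing in $i$.

**Thresholds** For an internal node $P$, let $\alpha(P)$ be the least $j$ with $M(P^-,j)\le M(P^+,j)$, and let $\beta(P)$ be the least $i$ with $M(i,P^-)\le M(i,P^+)$. A threshold is $d+1$ if there is no such cut.

**Linked pair** An ordered pair $(P,Q)$ of internal nodes is linked if $\alpha(P)\in D_Q$ and $\beta(Q)\in D_P$.

Keeping one threshold per node is the idea of Overmars and van Leeuwen [13]. Trees of this kind answer submatrix queries in static Monge matrices [7], and single-column queries under changes to the rows [3, 12]. To obtain submatrix minima under updates, we keep thresholds in both directions and store the position of a minimum of $P\times Q$ for each linked pair. This is affordable because a node lies in at most $2h$ linked pairs. The table is indexed by $P$ and the height of $Q$, which together determine $Q$.

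```
function Find(P, Q)
  while P or Q is internal do
    if P is internal and α(P) ∉ D_Q then
      if α(P) ≤ min Q then P ← P⁻ else P ← P⁺
    else if Q is internal and β(Q) ∉ D_P then
      if β(Q) ≤ min P then Q ← Q⁻ else Q ← Q⁺
    else return the position stored for (P, Q)
  return the only position of P × Q
```
**Algorithm 1:** Locating a minimum of $M$ on $P\times Q$

During an update, only some nodes are *ready*. Leaves are always ready, and the children of a ready node are ready. The invariant is that the thresholds of ready nodes, and the positions stored for linked pairs of ready nodes, are correct. A value $v$ is *exposed* if no ready node $P$ has $v\in D_P$.

**Lemma 4.** *(i) For ready nodes $P$ and $Q$, Algorithm 1 locates a minimum of $M$ on $P\times Q$ in $O(h)$ time. (ii) The invariant is preserved by changing $z_v$ for an exposed $v$, and by inserting or deleting an interval whose ends are both exposed. (iii) A node whose children are ready can be made ready in $O(h^3)$ time.*

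*Proof.* (i) If $\alpha(P)\notin D_Q$, then either every column of $Q$ is at least $\alpha(P)$ or every column is smaller. By the monotonicity of (3), the chosen child of $P$ is at least as good as its sibling in all these columns. The second test is symmetric. A leaf $P$ has $D_P=\emptyset$, so both tests fail only when both nodes are internal, and then they are linked. There are at most $2h$ descents.

(ii) The amount added to $M(i,j)$ depends only on comparisons $i\ge v$ and $j\ge v$ with exposed values $v$. Each such comparison has the same outcome for all cuts of a ready node. Hence the rows of a ready node all change by the same function of $j$, and its columns all change by the same function of $i$. Its thresholds are therefore unchanged. The submatrix of two ready nodes changes by a constant, so its minima stay in place.

(iii) Let $P$ be the node. We find $\alpha(P)$ and $\beta(P)$ by binary search. A probe calls Find on each child of $P$ paired with a leaf and evaluates the two entries, in $O(h^2)$ time.

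We then fill the table in two passes. First, for each ready $Q$ with $(P,Q)$ linked, we store the better of $\mathrm{Find}(P^-,Q)$ and $\mathrm{Find}(P^+,Q)$. Second, for each $R$ that is ready or equal to $P$ and has $(R,P)$ linked, we store the better of $\mathrm{Find}(R,P^-)$ and $\mathrm{Find}(R,P^+)$. When $R=P$, these calls meet only pairs of ready nodes and pairs covered by the first pass. The candidates are the at most $h$ nodes with $\alpha(P)\in D_Q$ and the at most $h$ nodes with $\beta(P)\in D_R$. Each costs $O(h^2)$. □

### 4.2 Arbitrary Sets

A minimizing set may have many runs. We reach it through a standard duality argument: raise the weights just enough that no interval is negative.

**Certificate** Let $R$ be an interval of values. A certificate on $R$ is a vector $e\ge0$ such that $w(I)+e(I)\ge\mu(I)$ for every interval $I\subseteq R$, and such that each $v\in R$ with $e_v>0$ lies in a *witness* interval $I_v\subseteq R$ for which equality holds.

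**Lemma 5.** *Let $e$ be a certificate on $R$ and let $T$ be the union of its witnesses. Then $T$ minimizes $w-\mu$ over the subsets of $R$, the minimum is $-e(R)$, and every run $I$ of $T$ satisfies $w(I)+e(I)=\mu(I)$.*

*Proof.* The function $w+e-\mu$ is submodular and additive over runs. It is therefore nonnegative on all subsets of $R$. It vanishes on the witnesses, hence on $T$, and hence on each run of $T$. For $S\subseteq R$ we get $w(S)-\mu(S)\ge-e(S)\ge-e(R)$, and both inequalities are equalities for $S=T$. □

**Theorem 1.** *A certificate $e$ on $D$ and its minimizing set $T$ can be maintained in $O(h^4)$ worst-case time per update. The minimum is available in constant time. A sum of $e$ over an interval, or the nearest value outside $T$ on either side of a given value, takes $O(h)$ time. For $r$ intervals, preprocessing takes $O(rh^2+dh^3)$ time and the space is $O((r+d)h)$.*

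*Proof.* We use the structure of Section 4.1 with $z=w+e$. To *repair* a node $P$ that is not ready but whose children are ready, we do the following.

1. Set $e_{v_P}=0$ and let $(i,j)=\mathrm{Find}(P^-,P^+)$.
2. Set $e_{v_P}=\max(0,-M(i,j))$. Discard the old witness of $v_P$, and make $(i,j]$ the new one if $e_{v_P}>0$.
3. Make $P$ ready.

Neither $P$ nor its ancestors are ready in the first two steps, so $v_P$ is exposed and Lemma 4 applies. After the repair, every interval belonging to $P$ has a nonnegative entry, and the witness of $v_P$, if any, has entry zero.

These entries do not change as long as $P$ remains ready. Indeed, they depend only on the weights in $D_P$ and the intervals contained in $D_P$, and no value of $D_P$ is exposed. Every interval belongs to some node, so $e$ is a certificate whenever all nodes are ready. Each $e_v$ is at most $\mu(D)+\sum_{v'}|w_{v'}|$, so the numbers remain polynomially bounded.

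Preprocessing starts with $e=0$ and repairs all internal nodes from the bottom up. An update concerns one value, or the two ends of one interval. We expose these values by declaring at most $2h$ nodes not ready, apply the change, and repair those nodes from the bottom up. This takes $O(h^4)$ time. Only $O(h)$ witnesses and entries of $e$ change, and we keep both in segment trees to answer the queries. The table takes $O(dh)$ space and the range tree $O(rh+d)$. □

## 5 Bounds and Range Consistency

The propagator repeats the test of Lemma 3 and removes one cause of inconsistency in each round.

```
loop
  if f* ≤ −N then return Failure
  if f* = 0 then return Success
  let T be the maintained set that attains f*
  find a run I of T with pen(I) > 0
  find a pair (x, v) counted by pen(I)
  for range consistency:  delete v from W(x)
  for bounds consistency: move the ends of rng(x) to the
                          least and greatest values of rng(x) \ Z_x
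```
**Algorithm 2:** Propagator for the *gcc*

**Theorem 2.** *After $O(m\log^2d+d\log^3d)$ preprocessing time, and in $O((m+d)\log d)$ space, a* gcc *can be maintained in $O(\log^4d)$ time per modification. A call to the propagator detects failure or restores consistency in $O(1+k\log^4d)$ time. Here $k$ is the number of variables narrowed for bounds consistency, and the number of values removed for range consistency. All bounds are deterministic and worst-case.*

*Proof.* By (1), we can keep one structure of Theorem 1 for each of $f_l$ and $f_u$. A modification changes one weight and replaces at most one interval in each, and $\kappa_l$ is kept separately. Lemma 3 justifies the two exits of Algorithm 2 and shows that the pair $(x,v)$ is unsupported. We show how to carry out the other steps.

*Finding the run.* A range that meets a run $I$ of $T$ is contained in $T$ iff it is contained in $I$. So the pairs counted by $pen(T)$ are exactly those counted by the runs of $T$. If $T'$ is a union of runs of $T$, then Lemma 5 and (1) give $f_c(T')=N\kappa_c-e(T')$. Comparing this with the definition of $f_c$, we obtain
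$$pen(T')=e(T')\bmod N.$$
For a value $a$, let $a'$ be the least value that is at least $a$ and outside $T$, or $d+1$ if there is none. Since $e$ vanishes outside $T$, the number $e([1,a'-1])\bmod N$ is the total penalty of the runs that begin at or before $a$. It is nondecreasing in $a$ and positive at $a=d$. The least $a$ at which it is positive begins a run $I$ of positive penalty. Binary search finds this run in $O(h^2)$ time.

*Finding the pair.* The ends of a range are stored values. Hence $x$ contributes to $pen(I)$ iff it has stored values both inside and outside $I$. This happens iff two consecutive elements of $W(x)$ have exactly one of their number in $I$. We keep all pairs of consecutive stored values, labeled by their variable, in a range tree. A modification changes at most three of its points, and two rectangle queries find $(x,v)$. For range consistency, the round ends with one deletion.

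*Finding the new bounds.* For bounds consistency we keep two more structures of Theorem 1, one for each $c\in\{l,u\}$, with weights $Nc_v-1$ and mass $N$ on every range. We temporarily delete $rng(x)$ from both. Up to the constant $N\kappa_c$, they then minimize
$$N\,s_c^x(T)-|T|.$$
Since $N>d$ and $s_c^x\ge0$, this minimum is nonpositive iff $s_c^x$ has a zero, and in that case the minimizer is the largest zero. One of the two structures therefore holds $Z_x$, and two queries give the least and greatest supported values of $x$. Narrowing $x$ to these values leaves the set of solutions unchanged. Its new bounds thus remain supported for the rest of the call, and $x$ is not selected again.

Each of the $k$ rounds takes $O(h^4)$ time, and the final test takes constant time. □

With fixed cardinalities, at most $nd$ values can be removed down a branch. The total cost of the branch is therefore $O(nd\log^4d)$ for either form of consistency, plus a constant per call.

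When a call narrows most of the variables, the algorithm of [16] is faster than ours. The two guarantees can be combined.

**Corollary 1.** *For bounds consistency with fixed cardinalities, there is a propagator with $O(n+d)$ preprocessing in which every call takes $O(t+n)$ time. Its total time on any sequence of operations is within a constant factor of the total bound of Theorem 2, preprocessing included.*

*Proof.* Record all modifications and calls in a log. Our propagator works through the log, starting with its preprocessing, and may lag behind. At each call, alternate its steps with those of the algorithm of [16], run on a scratch copy, until one of them has answered the present call. Both produce the same ranges. The time of the call is proportional both to the steps made by the algorithm of [16] and to the progress made through the log. □

## 6 Cardinality Variables

Suppose now that $[l_v,u_v]$ is the range of a variable that counts the occurrences of $v$. This variable is bounds consistent if some solution uses $v$ exactly $l_v$ times and some solution uses it exactly $u_v$ times. Let $\delta_v=u_v-l_v$, and define
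$$\sigma_u(v)=\min\{s_u(I): I\text{ an interval},\ v\in I\},\qquad \sigma_l(v)=\min\{s_l(T): v\notin T\}.$$

**Lemma 6.** *In a satisfiable* gcc*, an integer $y\in[l_v,u_v]$ is the number of occurrences of $v$ in some solution if and only if $u_v-\sigma_u(v)\le y\le l_v+\sigma_l(v)$.*

*Proof.* Replacing $[l_v,u_v]$ by $[y,y]$ lowers $s_u(T)$ by $u_v-y$ when $v\in T$, and lowers $s_l(T)$ by $y-l_v$ when $v\notin T$. No other slack changes. Since $s_u$ is nonnegative and additive over runs, its minimum over the sets containing $v$ is attained on an interval. The claim follows from Lemma 1. □

Thus the *ubc* raises $l_v$ iff $\sigma_u(v)<\delta_v$, and the *lbc* lowers $u_v$ iff $\sigma_l(v)<\delta_v$. We must find such values without scanning $D$.

### 6.1 The Upper Bound Constraint (*ubc*)

**Lemma 7.** *The minimum of $\sigma_u(v)-\delta_v$, and a value attaining it, can be maintained in $O(h^4)$ time per modification.*

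*Proof.* Use the matrix of Section 4.1 with $z=u$ and unit masses, so that $M(i,j)=s_u((i,j])$ for $i<j$. We need the minimum of $M(i,j)-\delta_v$ over $i<v\le j$. To include the term $\delta_v$, we allow offsets on the rows.

A *profile* of a node $P=[p,q]$ is a function on cuts that is $+\infty$ outside $P$. We use two profiles for every node, defined for $i\in P$ by
$$o_P(i)=0,\qquad \rho_P(i)=-\max\{\delta_v: i<v\le q\},$$
where an empty maximum is 0. They coincide at a leaf, and $\rho_P$ is nondecreasing on $P$. An internal node has a third profile $\tau_P$, equal to $\rho_P$ on $P^-$ and to $+\infty$ elsewhere. With $\gamma_P=\max\{\delta_v:v_P\le v\le q\}$, each profile of an internal node is the pointwise minimum of two *parts*:
$$o_P=\min(o_{P^-},o_{P^+}),\qquad \tau_P=\min(\rho_{P^-},\,o_{P^-}-\gamma_P),\qquad \rho_P=\min(\tau_P,\rho_{P^+}).$$

Let $E_\pi(j)=\min_i(M(i,j)+\pi(i))$. We claim that in all three cases, $E$ of the first part minus $E$ of the second is nonincreasing in $j$. For $o_P$ and $\rho_P$, all finite rows of the first part precede those of the second, and the argument of (3) applies.

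For $\tau_P$, abbreviate $\rho=\rho_{P^-}$ and $o=o_{P^-}$, and let $j<j'$. Let row $i$ attain $E_\rho(j)$ and row $i'$ attain $E_o(j')$. Put $a=\min(i,i')$ and $b=\max(i,i')$. Then
$$
\begin{aligned}
E_\rho(j')+E_o(j)&\le M(a,j')+\rho(a)+M(b,j)\\
&\le M(i,j)+\rho(i)+M(i',j')=E_\rho(j)+E_o(j').
\end{aligned}
$$
The second inequality is (2) if $i\le i'$, and follows from $\rho(i')\le\rho(i)$ otherwise. This proves the claim.

Each profile $\pi$ of an internal node $P$ therefore has a threshold $\alpha(\pi)$, from which column onward its first part is at least as good as its second. The thresholds $\beta(Q)$ remain valid, because a profile adds a constant to each row. Call $(\pi,Q)$ linked if $\alpha(\pi)\in D_Q$ and $\beta(Q)\in D_P$. Algorithm 1 now minimizes $M(i,j)+\pi(i)$ over $P\times Q$ if, in place of moving to a child of $P$, it moves to a part of $\pi$ and drops any additive constant. It makes at most $3h$ descents.

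The rest of Lemma 4 carries over as follows. For (ii), the profiles of $P$ depend only on the $\delta_v$ with $v\in D_P$, so changing $\delta_v$ for an exposed $v$ affects no ready node. For (iii), we compute the threshold and make the first pass for $o_P$, $\tau_P$, and $\rho_P$ in this order, so that the parts of each are available. We then make the second pass for all three profiles of each node $R$. A segment tree on $\delta$ evaluates a profile in $O(h)$ time, so a node still costs $O(h^3)$.

Finally, consider the intervals $(i,j]$ that belong to $P$, together with their values $v\le v_P$. The minimum of $M(i,j)-\delta_v$ over these choices is
$$\min_{i\in P^-,\,j\in P^+}\Bigl(M(i,j)+\min\bigl(\rho_{P^-}(i),-\delta_{v_P}\bigr)\Bigr).$$
Two calls to Find compute it, and a maximum of $\delta$ on $(i,v_P]$ gives $v$. The result depends only on the data within $D_P$. We recompute it whenever $P$ is made ready, and keep the results of all nodes in a segment tree. A second copy, with the order of the values reversed, covers $v\ge v_P$. A modification exposes $O(1)$ values and so costs $O(h^4)$. □

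### 6.2 The Lower Bound Constraint (*lbc*)

**Lemma 8.** *The minimum of $\sigma_l(v)-\delta_v$, and a value attaining it, can be maintained in $O((1+\Delta)h^4)$ time per modification, where $\Delta$ is the distance by which the modification moves a lower cardinality.*

*Proof.* Let $g(T)=l(T)-C(T)$. Let $F(j)$ and $G(j)$ be the minima of $g$ over the subsets of $[1,j]$ and of $(j,d]$, respectively. By additivity over runs,
$$\sigma_l(v)=\kappa_l+F(v-1)+G(v).$$
We keep the arrays $F$, $G$, and $F(v-1)+G(v)-\delta_v$ in segment trees.

Call the insertion or deletion of one interval counted by $C$ a *unit step*. Lowering $l_v$ by one has the same effect on $g$ as inserting $[v,v]$, and raising it has the opposite effect. A modification thus amounts to $O(1+\Delta)$ unit steps and a change of at most one $\delta_v$. We show that a unit step shifts $F$ by one on a suffix that can be found in $O(h^4)$ time. A reversed copy does the same for $G$.

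Inserting an interval $J$ lowers $F(j)$ by one if some minimizer $T$ of $g$ within $[1,j]$ contains $J$, and leaves $F(j)$ unchanged otherwise. Suppose there is such a $T$, and let $T'$ be a minimizer within $[1,j']$ for some $j'>j$. As $T\cap T'\subseteq[1,j]$,
$$g(T\cup T')\le g(T')+g(T)-g(T\cap T')\le g(T').$$
So $T\cup T'$ is a minimizer within $[1,j']$ that contains $J$. The affected cuts therefore form a suffix. The same is true of a deletion, which is the inverse of an insertion.

To locate the suffix, we compare the stored values of $F$ with the new ones. Keep the structure of Theorem 1 for $g$, and let $e$ be its certificate after the unit step. The binary expansion of $j+1$ partitions the cuts $[0,j]$, from left to right, into nodes $P_1,\ldots,P_r$ of decreasing height. The values in $[1,j]$ are those of the sets $D_{P_q}$ together with the separators $a_q=\min P_q$ for $q\ge2$.

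Define $e'=e$ on each $D_{P_q}$. By the construction in Theorem 1, the witnesses of these values lie in the same $D_{P_q}$. For $q=2,\ldots,r$ in turn, let $e'_{a_q}$ be the least nonnegative number such that $g(I)+e'(I)\ge0$ for every interval $I=(i,i']$ with $i\in P_p$ for some $p<q$ and $i'\in P_q$. These intervals contain $a_q$ and no later separator. If $e'_{a_q}>0$, one of them is a witness. Hence $e'$ is a certificate on $[1,j]$, and $F(j)=-e'([1,j])$ by Lemma 5.

On $P_p\times P_q$, the quantity $g(I)+e'(I)$ differs from $M(i,i')$ by a constant, namely the sum of $e'-e$ over $a_{p+1},\ldots,a_q$. So $e'_{a_q}$ is computed with $q-1$ calls to Find and as many evaluations. Appending one node to the list thus costs $O(h^3)$.

We determine the number of unaffected cuts one bit at a time, starting with the most significant. Each of the $O(h)$ probes appends one node to the empty list or to the list of an earlier probe. The total is $O(h^4)$. In preprocessing, the list of each prefix likewise extends a shorter list by one node, so all of $F$ is computed in $O(dh^3)$ time. □

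### 6.3 The Complete Algorithm

**Theorem 3.** *The propagator of Theorem 2 can also keep the cardinality variables bounds consistent, with the same preprocessing time and space. A modification that moves a lower cardinality by $\Delta\ge0$ takes $O((1+\Delta)\log^4d)$ time. A call that raises $l(D)$ by $\Delta$ takes $O(1+(k+\Delta)\log^4d)$ time, where $k$ now also counts the cardinality bounds pruned. Down a branch with $K$ modifications, calls, and prunings in all, the time after preprocessing is $O((n+K)\log^4d)$.*

*Proof.* We maintain the structures of Lemmas 7 and 8 alongside those of Theorem 2. Each is built in $O(nh^2+dh^3)$ time and takes $O((n+d)h)$ space.

A call first runs Algorithm 2. If that succeeds, then as long as one of the two lemmas reports a negative minimum, we move the corresponding bound to the value given by Lemma 6. This leaves the set of solutions unchanged. Consequently, each cardinality bound moves at most once, and all stored values remain supported.

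Down a branch, the $l_v$ only increase. Pruning keeps $l(D)\le n$, and a modification that would make $l(D)>n$ is reported as a failure in constant time without being applied. The distances $\Delta$ therefore sum to at most $n$. □

The term $\Delta$ appears in Theorem 3 but not in Theorem 2. A reduction in the style of [6] shows that eliminating it would give a Boolean matrix multiplication algorithm faster than any we know of.

**Theorem 4.** *Suppose that bounds consistency of the* gcc *with cardinality variables can be maintained under arbitrary modifications with $(n+d)\,\mathrm{polylog}(n+d)$ preprocessing time and $\mathrm{polylog}(n+d)$ amortized time per modification, call, and pruned bound. Then two $r\times r$ Boolean matrices can be multiplied in $r^2\,\mathrm{polylog}(r)$ time.*

*Proof.* Let $A$ be the second matrix. Put $B[j,v]=1-A[j,v]$ and $B[0,v]=0$. The values are $[-r-2,\,2r+3]$. For all $j,v\in[1,r]$, create a left and a right variable of *level* $j$, with ranges
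$$[-j,\ v-1+B[j,v]]\qquad\text{and}\qquad[v+B[j-1,v],\ r+1+j].$$
Add $L=r^2+1$ *free* variables whose range contains all values. A value $v\in[1,r]$ lies in $r+B[j,v]-B[j-1,v]$ ranges of level $j$, and hence in $ir+B[i,v]$ ranges of level at most $i$.

Give the cardinalities $[0,n]$ to the values $0$ and $r+1$, the cardinalities $[0,L+1]$ to the values in $[1,r]$, and $[0,1]$ to all others. To *select* row $i$, fix the cardinality of $a=-i-1$ to $r^2$ and that of $b=r+2+i$ to $r(r-i)$. Then call the propagator, and reset the cardinalities of $a$, $b$, $0$, and $r+1$.

During this call there is the following solution. Left and right variables of level greater than $i$ take $a$ and $b$, respectively. The other left and right variables take $0$ and $r+1$. Of the free variables, $ir$ take $a$, and the remaining $L-ir\ge1$ are spares that take $0$.

Any variable can move to either end of its range, with a spare replacing it if it leaves $a$ or $b$. A spare can also occupy any value with cardinalities $[0,1]$. A value $v\in[1,r]$ is unused and can receive, up to $u_v$, any number of the spares and of the variables of level at most $i$ whose range contains it. There are $L+B[i,v]$ of these. It cannot receive more: the set $\{a,v,b\}$ meets $2r(r-i)+ir+B[i,v]+L$ ranges, and $a$ and $b$ require $2r(r-i)+ir$ variables.

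Apart from the cardinality bounds of $0$ and $r+1$, the only effect of the call is thus to lower $u_v$ to $L$ for each $v\in[1,r]$ with $A[i,v]=1$, if it is not already $L$. To multiply a Boolean row vector by $A$, select every row in which the vector has a 1, read off the values with $u_v=L$, and reset them. This takes $O(r)$ modifications, calls, and pruned bounds. There are $r$ vectors, and $n+d=O(r^2)$. □

## 7 Conclusions

We showed that, after near-linear preprocessing, bounds and range consistency of the *gcc* can be maintained in $O(\log^4 d)$ worst-case time per modification and per pruning. The result extends to cardinality variables when lower cardinalities are charged for the distance they move. We have not implemented the algorithm and make no claim about its speed on instances of practical size. It remains open how far the exponent of the logarithm can be reduced, and whether range consistency can be maintained in polylogarithmic time per removed interval of values.
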